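Claude

*Autonomous unpublished manuscript*

# APPROXIMATE MULTICOMMODITY FLOWS WITH INDIVIDUAL LENGTH BUDGETS IN $\tilde O(\varepsilon^{-4}(SM+K))$ EXPECTED TIME

Commodities that leave the same source can ordinarily be merged into one, but not when each has its own bound on average path length. We show that they can be merged approximately. Consider a feasible cost-constrained $K$-commodity flow problem with integer data on an $M$-arc directed network. There are $S$ distinct sources, arc costs and lengths are common to all commodities, and each commodity has one length budget. A flow that meets all $K$ budgets exactly, and the mutual capacities and the cost bound within a factor $1+\varepsilon$, can be computed in implicit form from $\tilde O(\varepsilon^{-4}S)$ single-commodity minimum-cost flows. Decomposition by commodity uses $\tilde O(\varepsilon^{-2}K)$. With a recent nearly linear minimum-cost flow algorithm, the expected time is $\tilde O(\varepsilon^{-4}SM+\varepsilon^{-3}K)$. If the budgets are positive and may also be exceeded by a factor $1+\varepsilon$, then $\tilde O(\varepsilon^{-3}S)$ minimum-cost flows suffice. We also prove that an approximate solution can always be represented by $O(\varepsilon^{-1}\log(W/\varepsilon))$ routing tables per source, where $W$ is $K$ plus the sum of the budgets, and that some instances need this many.

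Key words: Approximation algorithm, commodity aggregation, delay constraint, Lagrangian relaxation, multicommodity network flow

**1. Introduction.** Let $G=(V,\mathcal A)$ be a connected directed network with $N$ nodes and $M\ge2$ arcs, possibly parallel. Arc $e$ has a capacity $u_e>0$, a cost $c_e\ge0$ and a length $h_e\ge0$. Commodity $k$ has a source $s_k$, a sink $v_k\ne s_k$, a demand $d_k>0$ and a budget $b_k\ge0$. Let $B^k$ be the set of nonnegative flows of value $d_k$ from $s_k$ to $v_k$. For a cost bound $C>0$, we study the *multicommodity flow problem with individual budgets*

$$\sum_{k=1}^K x^k\le u,\qquad \sum_{k=1}^K c^Tx^k\le C,\qquad h^Tx^k\le b_k,\quad x^k\in B^k,\quad k=1,\dots,K. \tag{1.1}$$

If lengths are delays, then $b_k/d_k$ is the average delay promised to commodity $k$. Such constraints also serve as convex relaxations of bounds on maximum delay [14]. Given $\varepsilon\in(0,1)$, we seek flows satisfying

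$$\sum_{k=1}^K x^k\le(1+\varepsilon)u,\qquad \sum_{k=1}^K c^Tx^k\le(1+\varepsilon)C,\qquad h^Tx^k\le b_k,\quad x^k\in B^k. \tag{1.2}$$

We assume throughout that (1.1) is feasible and that its data are integers not exceeding $U$. We write $S$ for the number of distinct sources and put $W=K+\sum_kb_k$. The notation $\tilde O(\cdot)$ hides powers of $\log(MKU/\varepsilon)$.

Grigoriadis and Khachiyan [8], improving on Karger and Plotkin [11], solve the cost-constrained problem by treating each commodity as a block. They remove a budget from a block by bisection on its Lagrange multiplier; see [9] for an exact version. Putting each length budget into its block leads in this way to $\tilde O(\varepsilon^{-2}K)$ minimum-cost flow computations for (1.1). Without individual budgets, $K$ can be replaced by $S$, because commodities with a common source can be merged. We ask whether the same saving is possible with them.

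There is reason to doubt it, since (1.1) with $S=1$ contains the general $K$-commodity feasibility problem. To see this, give all the original arcs length zero. Join a new common source to each $s_k$ by an arc of capacity $d_k$ and length $k$, and set $b_k=kd_k$. The first commodity must fill the first new arc, the second must then fill the second, and so on.

Listing the $x^k$ may take $KM$ numbers, so a compact representation is needed. A *routing table* $\sigma$ for a source $s$ (cf. [6]) consists of an acyclic subgraph whose nodes are all reachable from $s$ and, at each of its nodes other than $s$, a probability distribution on the entering arcs. Walking backwards from $v_k$ according to these distributions gives a random path from $s$ to $v_k$. Let $x^k(\sigma)\in B^k$ be $d_k$ times the expected incidence vector of this path.

An acyclic flow $y$ that ships $a_kd_k$ units from $s$ to each $v_k$ defines a table, with probabilities proportional to the $y_e$. Induction in reverse topological order gives

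$$y=\sum_k a_kx^k(\sigma). \tag{1.3}$$

A table is thus a merged commodity whose members are indistinguishable along the way. One pass over its arcs yields all the lengths $h^Tx^k(\sigma)$. We say that a solution is *carried* by a set of tables if every $x^k$ is a convex combination of flows $x^k(\sigma)$ with $\sigma$ in the set. Our algorithms output the tables and the nonzero coefficients.

**2. Results.** The main result is that, at the price of a higher power of $\varepsilon^{-1}$, the number of flow computations is governed by the number of sources.

**Theorem 1.** *If (1.1) is feasible, tables and coefficients describing a solution of (1.2) can be computed by a deterministic reduction to $O\big(S\varepsilon^{-4}\log^4(MW/\varepsilon)\big)$ single-commodity minimum-cost flow problems on $G$, each solved together with its dual. With the algorithm of [17], the expected running time is $\tilde O(\varepsilon^{-4}SM+\varepsilon^{-3}K)$.*

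If the budgets have the same tolerance as the other constraints, we can save a factor $\varepsilon^{-1}$ and allow several kinds of length.

**Theorem 2.** *Fix $r\ge1$. Replace the budgets in (1.1) by $(h^i)^Tx^k\le b_{ki}$, $i=1,\dots,r$, with integer vectors $h^i\ge0$ and integers $b_{ki}>0$, and let $W=K+\sum b_{ki}$. If this problem is feasible, then tables and coefficients describing flows $x^k\in B^k$ that satisfy the capacities, the cost bound and all budgets within a factor $1+\varepsilon$ can be computed from $O\big(S\varepsilon^{-r-2}\log^{r+2}(MW/\varepsilon)\big)$ minimum-cost flows on $G$. With the algorithm of [17], the expected running time is $\tilde O(\varepsilon^{-r-2}SM+\varepsilon^{-2}K)$.*

The third result determines how far commodities can be merged, regardless of running time.

**Theorem 3.** *(a) If (1.1) is feasible, some solution of (1.2) is carried by $O(\varepsilon^{-1}\log(W/\varepsilon))$ tables per source.*

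*(b) For every $\varepsilon\le1/336$ there are feasible instances with $S=1$ and arbitrarily large $W$ that require $\Omega(\varepsilon^{-1}\log(W/\varepsilon))$ tables, even if the budgets may also be exceeded by a factor $1+\varepsilon$.*

The proof of (a) is not constructive, and our algorithms use more tables than it does.

For fixed $\varepsilon$, Theorem 1 lowers the time for one source and $N-1$ sinks from $\tilde O(NM)$ to $\tilde O(M)$. For one commodity per pair of nodes it lowers the time from $\tilde O(N^2M)$ to $\tilde O(NM)$. We know of no earlier bound of this kind. Recent block methods still spend time proportional to at least $KM$: Chen, Graur and Sidford [1] obtain $\varepsilon^{-1}KM^{1+o(1)}$ for concurrent and composite flows, and Kolmogorov [12] uses $\tilde O(\varepsilon^{-2}K)$ minimum-cost flows for maximum multicommodity flow. The shortest-path methods of Fleischer [4], Karakostas [10] and Madry [15] reduce or remove the dependence on $K$, but they concern problems without individual budgets, and their bounds are at least of order $NM$. Unlike [8], we do not allow commodities to have their own arc costs or arc capacities.

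Several ingredients are borrowed. The exponential potential with capacitated subproblems and a round-robin sweep comes from [7, 13, 16]. Mixing the optimizers of two neighboring multipliers is the device of [8], and geometric grids of multipliers are standard for approximating convex trade-off curves [3].

The new difficulty is that a merged minimum-cost flow controls only a weighted sum of lengths, so any one commodity may receive a very poor share. We let each commodity keep a debt for every multiplier of the grid and move between neighboring multipliers according to these debts. This bookkeeping resembles Foster's rule for calibrated forecasting [5]. To meet the budgets exactly we must also reject parts of the computed flows, and we bound the resulting loss through the dual variables of the capacities.

**3. Merged flows and their prices.** Fix a solution $(x_*^k)$ of (1.1) and let $X_*=\sum_kx_*^k$. Let $\delta\le1/128$ be a power of two, equal to $\varepsilon$ times a sufficiently small constant up to a factor of two. For an arc flow $z$ put

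$$\alpha(z)=\max_e z_e/u_e,\qquad \beta(z)=c^Tz/C.$$

For a multicommodity flow, $\alpha$ and $\beta$ refer to its total flow.

*The cost constraint.* It suffices to find, for any given $\kappa\in[\delta,1/\delta]$, a multicommodity flow that meets the budgets and satisfies

$$\alpha+\kappa\beta\le\gamma(1+\kappa),\qquad \gamma=1+O(\delta), \tag{3.1}$$

with $\gamma$ independent of $\kappa$. Indeed, at $\kappa=\delta$ we have $\alpha\le(1+\delta)\gamma$, so we are done if $\beta\le\gamma$. At $\kappa=1/\delta$ we have $\beta\le(1+\delta)\gamma$, so we are done if $\beta>\gamma$, because then $\alpha\le\gamma$.

Otherwise, $O(\log(1/\delta))$ bisection steps over the multiples of $\delta^2$ give $\kappa<\kappa'\le(1+\delta)\kappa$ whose flows have $\beta>\gamma\ge\beta'$. Mix these flows with weights $\lambda$ and $1-\lambda$ such that $\lambda(\beta-\gamma)=(1-\lambda)(\gamma-\beta')$. The mixture meets the budgets and has relative cost $\gamma$. Since (3.1) implies $\kappa(\beta-\gamma)\le\gamma$, its value of $\alpha$ is at most

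$$\gamma+(\kappa'-\kappa)\lambda(\beta-\gamma)\le(1+\delta)\gamma .$$

From now on $\kappa$ is fixed.

*Parameters.* Let $\Omega=1/\delta$ and $r=1$ for Theorem 1, and let $\Omega=1$ for Theorem 2. Put $\eta=\delta/\Omega$. Both algorithms run for

$$T=\lceil A_0\,\eta^{-1}\delta^{-1}\ln(MW/\delta)\rceil$$

phases, where $A_0$ is a constant depending on $r$.

The multipliers $0=t_0<t_1<\dots<t_L$ are defined as follows. The largest power of two not exceeding $\delta/W$ is $t_1$, and the least power of two not below $2T/\delta$ is $t_L$. Each interval between consecutive powers of two in this range is cut into $1/\delta$ equal parts. Then

$$t_j-t_{j-1}\le\delta t_{j-1}+\delta/W,\qquad L=O\big(\delta^{-1}\log(TW/\delta)\big). \tag{3.2}$$

For large enough $A_0$ we have $rL\le\delta T$ and $\eta^{-1}\ln M\le\delta T$. Finally, let $\theta=2^{-J}$ be the largest power of two with

$$(L+1)\,t_LW\theta\le\delta . \tag{3.3}$$

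*Group optimization.* Take a group of commodities with a common source $s$, *requests* $a_k\in(0,1]$, and a positive arc vector $f$. We solve

$$\min\{\,f^Ty \mid 0\le y\le\Omega u,\ \ y\text{ ships }a_kd_k\text{ units from }s\text{ to }v_k\text{ for each }k\text{ in the group}\,\}. \tag{3.4}$$

This is a single-commodity minimum-cost flow problem, and $\sum_k a_kx_*^k$ is feasible for it. An optimal $y$ is acyclic and so defines a table $\sigma$. We call $x^k(\sigma)$ the *piece* offered to commodity $k$.

Let $q\ge0$ be the negative part of the reduced costs under optimal node potentials. By complementary slackness,

$$q^Ty=\Omega\,q^Tu,\quad\text{and every path in the support of }y\text{ is shortest for }f+q. \tag{3.5}$$

Commodity $k$ *keeps* an amount $a'_k\le a_k$ of its piece. By (1.3), the kept flow $y'=\sum_k a'_kx^k(\sigma)$ is at most $\Omega u$. In each phase, every commodity will keep a total amount of exactly 1.

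*Prices.* Let $z$ be the sum of all flows kept so far, and let $\Phi(z)=\sum_e\exp(\eta z_e/u_e)$. Write $\Phi_n$ for its value at the start of phase $n$. During that phase put

$$w_e=\frac{\exp(\eta z_e/u_e)}{u_e\Phi_n}.$$

The vector $w$ is nondecreasing within a phase. The algorithms use a *price vector* $p$ that is also nondecreasing within a phase and satisfies

$$w+\kappa c/C\ \le\ p\ \le\ w+\kappa c/C+\xi\mathbf 1,\qquad \xi=\delta/\mathbf 1^Tu. \tag{3.6}$$

Let $\bar p_n$ be its value at the end of phase $n$. Let $P$ be the sum of $p^Ty'$ over all group optimizations, with $p$ taken just before $y'$ is added to $z$.

Since $\eta y'_e/u_e\le\delta$, adding $y'$ increases $w^Tu=\Phi(z)/\Phi_n$ by at most $(1+\delta)\eta\,w^Ty'$. With $\varphi_n=\Phi_{n+1}/\Phi_n-1$, the final $z$ therefore satisfies

$$\sum_n\varphi_n\le(1+\delta)\eta\,\big(P-\kappa\beta(z)\big)\le2\eta P. \tag{3.7}$$

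By (3.6), $\bar p_n^TX_*\le1+\varphi_n+\kappa+\delta$. Hence

$$\sum_n\bar p_n^TX_*\le(1+\kappa+\delta)T+2\eta P. \tag{3.8}$$

Also, $\eta\alpha(z)\le\ln\Phi(z)\le\ln M+\sum_n\varphi_n$, so (3.7) gives $\alpha(z)+\kappa\beta(z)\le\delta T+(1+\delta)P$.

At the end, each commodity deletes pieces of total amount at most $\delta T$ and takes the weighted average of the rest. The resulting total flow is at most $z/((1-\delta)T)$. Thus (3.1) follows once we show that

$$P\le(1+O(\delta))(1+\kappa)T. \tag{3.9}$$

**4. Exact budgets.** Here $\Omega=1/\delta$ and $\eta=\delta^2$. Commodity $k$ maintains a *level* $j_k\in\{0,\dots,L\}$ and *debts* $D_k(0),\dots,D_k(L)\ge0$, all initially zero. We set $D_k(-1)=0$.

The *excess* of a piece $x$ of commodity $k$ is $E=h^Tx-b_k$. The algorithm uses an estimate $\hat E\in[E,E+\theta]$, which at level $L$ is replaced by zero if it is positive. In all cases,

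$$-b_k\le\hat E\le E+\theta. \tag{4.1}$$

We shall see that $E\le0$ at level $L$, so that $E\le\hat E$ holds there too.

A phase begins by setting a surcharge vector $Q$ to zero and each unserved amount $\rho_k$ to 1. It treats the sources one at a time. For each source it goes through the levels $j=L,L-1,\dots,0$. The commodities of this source with $j_k=j$ and $\rho_k>0$ begin a *visit* to level $j$. The following steps are then performed for $i=0,1,\dots,J$, as long as some visit continues.

1. Each visiting commodity requests $a_k=\min\{\rho_k,2^i\theta\}$. Solve (3.4) with $f=p+Q+t_jh$, and add the resulting $q$ to $Q$.
2. A commodity with $\hat E\ge0$ keeps $a'_k=a_k$ and adds $a'_k\hat E$ to $D_k(j)$.
3. For a commodity with $\hat E<0$, let $A=D_k(j)+D_k(j-1)$. If $j=0$ or $a_k|\hat E|\le A$, it keeps $a'_k=a_k$. Otherwise it keeps the least multiple $a'_k$ of $\theta$ with $a'_k|\hat E|\ge A$ and *descends*: its visit ends and $j_k$ becomes $j-1$. In either case it repays $\min\{A,a'_k|\hat E|\}$, first from $D_k(j)$ and then from $D_k(j-1)$.
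4. Subtract $a'_k$ from $\rho_k$, and end the visit if $\rho_k=0$. Update $z$ and $p$.

At the end of the phase, every commodity with $D_k(j_k)>0$ raises its level by one.

All amounts are multiples of $\theta$, so $a'_k\le a_k$ in step 3. Every visit ends by $i=J$ and there is no descent from level 0. Hence each commodity keeps a total amount of 1 in each phase. The debt $D_k(L)$ remains zero, so levels never exceed $L$. A commodity rises at most $T$ times and therefore descends at most $T$ times. A descent from $j$ clears both $D_k(j)$ and $D_k(j-1)$. It follows by induction that

$$D_k(j')=0\ \text{ for all } j'\ge j\ \text{ whenever }k\text{ begins a visit to level }j. \tag{4.2}$$

*The price of the kept flow.* Let $Q_n$ be the final surcharge in phase $n$, and put

$$\zeta_{kn}=(\bar p_n+Q_n)^Tx_*^k,\qquad Z=\sum_{k,n}\zeta_{kn}.$$

For a commodity $k$ at level $j$, define the nondecreasing function

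$$g(\pi)=\min\{(\pi+t_jh)^Tx\mid x\in B^k\}-t_jb_k,\qquad\pi\ge0 .$$

It satisfies $-t_jb_k\le g(\pi)\le\pi^Tx_*^k$. Consider a piece $x$ offered in phase $n$. Let $\pi$ be the value of $p+Q$ before the optimization, and let $\pi'=\pi+q$. By (3.5),

$$\pi'^Tx+t_jE=g(\pi')\le\zeta_{kn}. \tag{4.3}$$

Let $R^+$ and $R^-$ be the sums of $a'_kt_j|\hat E|$ over all pieces with $\hat E>0$ and with $\hat E<0$, respectively. Multiply (4.3) by $a'_k$ and sum, first over all pieces and then over those with $\hat E>0$. Using $\pi'\ge p$, (4.1) and $t_LK\theta\le\delta$, we obtain

$$P+R^+-R^-\le Z+\delta T,\qquad R^+\le Z+\delta T. \tag{4.4}$$

We next bound $R^-$. A repayment made at level $j$ cancels debt incurred at a level $j'\in\{j-1,j\}$, and $t_j\le(1+\delta)t_{j'}+\delta/W$ by (3.2). Commodity $k$ repays at most $Tb_k$ in all. Repayments therefore contribute at most $(1+\delta)R^++\delta T$ to $R^-$.

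The quantity $a'_k|\hat E|$ can exceed the repayment in only two cases. One is level 0, where $t_0=0$. The other is a descent, where the difference is at most $\theta b_k$. Descents thus contribute at most a further $Tt_L\theta W\le\delta T$. So $R^-\le(1+\delta)R^++2\delta T$, and (4.4) gives

$$P\le(1+\delta)Z+4\delta T,\qquad R^-\le(1+\delta)Z+4\delta T. \tag{4.5}$$

*The surcharges.* By (1.3) and (3.5), each optimization has $\Omega q^Tu=\sum_k a_k\,q^Tx^k(\sigma)$. For a piece $x$ we have $\pi^Tx+t_jE\ge g(\pi)$. Subtracting this from (4.3) gives

$$q^Tx\le\zeta_{kn}-g(\pi). \tag{4.6}$$

The first request of a visit is $\theta$, so for it $a_kq^Tx\le\theta(\zeta_{kn}+t_Lb_k)$. A commodity makes at most $L+1$ visits in a phase. By (3.3), all first requests together contribute at most $Z+\delta T$.

Any later request follows a piece $x_0$ of the same visit that was kept in full, in an amount $a_0\ge a_k/2$. Mark the quantities belonging to that piece with the subscript 0. Since $p+Q$ has not decreased, $\pi\ge\pi'_0$, and so

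$$g(\pi)\ge g(\pi'_0)\ge t_jE_0\ge t_j(\hat E_0-\theta).$$

With (4.6), this yields

$$a_k\,q^Tx\le2a_0\big(\zeta_{kn}+t_j\max\{0,-\hat E_0\}+t_L\theta\big).$$

Each piece serves as $x_0$ at most once, so the later requests contribute at most $2(Z+R^-+\delta T)$. Altogether, by (4.5),

$$\sum_nQ_n^Tu\le\delta\,(3Z+2R^-+3\delta T)\le\delta\,(6Z+T). \tag{4.7}$$

Now combine (3.8), (4.5) and (4.7) with $X_*\le u$:

$$Z\le(1+\kappa+\delta)T+2\delta^2P+\delta(6Z+T)\le(1+\kappa+3\delta)T+7\delta Z .$$

Therefore

$$Z\le(1+11\delta)(1+\kappa)T<2T/\delta\le t_L, \tag{4.8}$$

and (3.9) follows from (4.5).

*The budgets.* Let $\Pi$ be a path used by a piece of commodity $k$ at level $L$. It is shortest for $\pi'+t_Lh$, so (4.3) and (4.8) give

$$t_L\big(d_kh(\Pi)-b_k\big)\le g(\pi')\le Z<t_L .$$

The integer $d_kh(\Pi)-b_k$ is thus nonpositive. Hence $E\le0$ at level $L$, and $E\le\hat E$ for every piece.

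No repayment exceeds $a'_k|\hat E|$. The sum of $a'_k\hat E$ over all pieces of commodity $k$ is therefore at most its final total debt $\sum_jD_k(j)$. For each $j$ with $D_k(j)>0$, delete the pieces with $\hat E>0$ from the last visit of $k$ to level $j$. By (4.2), their values $a'_k\hat E$ sum to at least $D_k(j)$. The remaining pieces satisfy

$$\sum a'_kE\le\sum a'_k\hat E\le0,$$

so their weighted average meets the budget exactly. The deleted amount is at most $L\le\delta T$.

We have proved (3.1). Each of the $O(\log(1/\delta))$ values of $\kappa$ takes at most $TS(L+1)(J+1)$ group optimizations, which gives the count in Theorem 1.

**5. Budgets with a tolerance.** Here $\Omega=1$ and $\eta=\delta$. Every request is 1 and is kept in full, and there are no surcharges. Each pair $(k,i)$ has its own debts $D(0),\dots,D(L)$, initially zero. Its level is the least $j<L$ with $D(j)<2$, or $L$ if there is no such $j$.

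In a phase, group the commodities by their source and their level vector $(j_1,\dots,j_r)$. For each group in turn, solve (3.4) with $f=p+\sum_it_{j_i}h^i$, and update $z$ and $p$.

Let $x$ be the piece of commodity $k$, and let $j$ be the level of $(k,i)$. Let $\ell$ be an upper estimate of $(h^i)^Tx/b_{ki}$ with error at most $\theta$, and put $E=\ell-1-2\delta\ge-2$. If $E\ge0$, add it to $D(j)$. If $E<0$ and $j\ge1$, add it to $D(j-1)$, which was at least 2. All debts remain nonnegative.

For a fixed pair, summing over the phases and using $t_0=0$ gives

$$\sum t_jE=\sum_{j'=0}^Lt_{j'}D(j')-\sum_{E<0,\ j\ge1}(t_j-t_{j-1})|E| .$$

By (3.2), each term of the last sum is at most $2\delta t_j+2\delta/W$. Consequently

$$\sum t_j(\ell-1)\ge t_LD(L)-2\delta T/W. \tag{5.1}$$

Compare each optimal flow in (3.4) with the sum of the $x^k_*$ over its group. Adding these comparisons and allowing for the estimation errors gives

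$$P+\sum_{k,i}b_{ki}\sum t_j(\ell-1)\le\sum_n\bar p_n^TX_*+\delta T .$$

By (3.8) and (5.1), this implies

$$(1-2\delta)P+t_L\sum_{k,i}b_{ki}D_{ki}(L)\le(1+\kappa+4\delta)T<t_L .$$

Thus (3.9) holds, and $D(L)<1$ for every pair.

For each pair $(k,i)$ and each $j<L$, delete the last piece of $k$ that increased $D(j)$, if there is one. The debt was below 2 before that piece and did not increase after it. So the final $D(j)$ exceeds the value $E$ of that piece by less than 2. The sum of $E$ over all phases is at most $\sum_jD(j)$. After the deletions made for $(k,i)$, the remaining values of $\ell$ therefore sum to at most

$$(1+2\delta)T+2L+1\le(1+5\delta)T .$$

Deletions made for other values of $i$ only lower this sum. At least $T-rL\ge(1-\delta)T$ pieces remain, so their average meets every budget within a factor $1+O(\delta)$. Mixing the results for two values of $\kappa$ preserves this property. Each value of $\kappa$ takes at most $TS(L+1)^r$ group optimizations, which gives the count in Theorem 2.

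**6. Running time.** We use the following result of Wice [17, Theorem 2.1], at present a preprint. In a network with $n$ nodes, $m$ arcs and integer data of magnitude at most $U_0$, an integral minimum-cost flow and integral node potentials certifying its optimality can be found in $O\big((n+m)\log^{O(1)}(n+U_0)\big)$ expected time. Any other solver that provides potentials can be substituted. For example, the randomized algorithm of [2] replaces $M$ by $M^{1+o(1)}$ in our time bounds when $K$, $U$ and $\varepsilon^{-1}$ are polynomial in $M$.

All numbers can be kept to $O(\log(MKU/\varepsilon))$ bits. The requests and multipliers are dyadic numbers of this length. We obtain $p$ by computing a dyadic upper estimate of $w+\kappa c/C$ within $\xi$ and taking its running maximum over the phase. By (3.7), (3.9), (4.7) and (4.8), both $p$ and $Q$ are polynomially bounded. Integral potentials keep $q$ on the same grid as $f$. After scaling, (3.4) therefore has integer data of the stated length. Each table is stored exactly, as its flow $y$.

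The lengths of the pieces are computed by a forward pass over the table, and the kept flow by a backward pass. These passes only average or split values, so rounding errors accumulate additively. Fixed-point arithmetic thus supplies the estimates $\hat E$ and $\ell$, and it determines $z$ accurately enough for (3.6). In the bisection on $\kappa$ we use an upper estimate of $\beta$ within $\delta$, which only replaces $\gamma$ by $\gamma+\delta$.

Apart from the flow computations, the work is $\tilde O(M)$ per group optimization and $\tilde O(1)$ per request. In Section 4 a commodity makes at most $2T$ visits, each with at most $J+1$ requests. In Section 5 it makes $T$ requests. This completes the proofs of Theorems 1 and 2.

**7. The number of routing tables.** We first prove Theorem 3(a). Use the multipliers of Section 3, but stop at $t_L=2$, so that $L=O(\delta^{-1}\log(W/\delta))$. For a probability vector $\omega$ indexed by $\{0\}\cup\mathcal A$, put

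$$p_e=\omega_e/u_e+\omega_0c_e/C+\xi .$$

Fix $0<\nu<\xi$ with $\nu N\sum_kd_k\le\delta$.

For each source and each level $j$, consider the distances from the source under $p+t_jh$. The slack of an arc is its length plus the distance of its tail minus the distance of its head. At every reachable node other than the source, give the entering arcs probabilities proportional to $\max\{0,\nu-\text{slack}\}$. Some entering arc has slack zero, so these probabilities are continuous in $\omega$. Distances strictly increase along arcs of positive probability, so they form a table. Every path of this table from the source is within $\nu N$ of being shortest.

Let $x^{kj}(\omega)$ be the flow that this table gives commodity $k$, and let $E_{kj}=h^Tx^{kj}-b_k$. Then

$$p^Tx^{kj}+t_jE_{kj}\le\zeta_k\doteq p^Tx_*^k+\nu Nd_k,\qquad\sum_k\zeta_k\le1+2\delta<t_L. \tag{7.1}$$

The first inequality holds for each path separately. Integrality then gives $E_{kL}\le0$, as in Section 4.

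Let $\Gamma_k(\omega)$ be the set of probability vectors $\mu_k$ on the levels such that

$$\sum_j\mu_{kj}E_{kj}\le0,\qquad\sum_j\mu_{kj}\,p^Tx^{kj}\le(1+\delta)\zeta_k+\delta b_k/W. \tag{7.2}$$

This set is nonempty. If $E_{k0}\le0$, level 0 alone will do. Otherwise choose $j$ with $E_{k,j-1}>0\ge E_{kj}$, and mix these two levels with weights $\lambda$ and $1-\lambda$ such that $\lambda E_{k,j-1}=(1-\lambda)|E_{kj}|$. This common value is at most $b_k$. By (7.1), the price of the mixture is at most $\zeta_k+(t_j-t_{j-1})\lambda E_{k,j-1}$. Since $t_{j-1}E_{k,j-1}\le\zeta_k$, inequality (3.2) gives (7.2).

Put $X(\omega,\mu)=\sum_{k,j}\mu_{kj}x^{kj}(\omega)$. Map $(\omega,\mu)$ to the set of all $(\omega',\mu')$ such that $\omega'$ maximizes $\omega'_0\beta(X)+\sum_e\omega'_eX_e/u_e$ and $\mu'_k\in\Gamma_k(\omega)$ for every $k$. This map on a product of simplices has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point. There all budgets hold, and

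$$\max\{\alpha(X),\beta(X)\}\le p^TX\le(1+\delta)(1+2\delta)+\delta\le1+\varepsilon .$$

This solution is carried by $L+1$ tables per source, which proves (a).

For (b), let $H=\lfloor\log_2(1/(168\varepsilon))\rfloor\ge1$ and $\Delta=6\cdot2^H$, so that $28\Delta\varepsilon\le1$. Take any integer $I\ge H$. All costs are zero and $C=1$. We first give rational data.

Join the source to a node $o$ by $I$ parallel arcs, the $i$th of length $4^{-i}$. From $o$ hang $I$ complete binary trees of *stages*, with heights from $H$ at the root down to 1. A stage of height $m$ in tree $i$ consists of two parallel arcs: a *fast* arc of length 0 and a *slow* arc of length $(2/3)^m4^{-i}$. Their common head is the tail of both child stages.

There is one commodity for each $i$ and each $\chi\in\{0,1\}^H$, so $K=I2^H$. Its demand is $4^{-i}$. Its *designated path* takes the $i$th arc to $o$ and enters tree $i$. At height $m$ it takes the fast arc if $\chi_m=1$ and the slow arc otherwise, and for $m>1$ it proceeds to child $\chi_m$. The end of this path is the sink. Let $x_*$ route every commodity on its designated path, and choose the capacities and budgets so that $x_*$ meets them all with equality.

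We now define prices and multipliers for the analysis. Put

$$g_m=3\cdot2^m-2(3/2)^m,\qquad\tau(\chi)=1+\frac1\Delta\sum_{m=1}^H\chi_mg_m\in[1,2].$$

Note that $\sum_{m'<m}g_{m'}=g_m-2(3/2)^m$. To the stage of height $m$ reached by $\chi_H,\dots,\chi_{m+1}$ assign the threshold

$$\bar\tau=1+\frac1\Delta\Big(\sum_{m'>m}\chi_{m'}g_{m'}+g_m-(3/2)^m\Big).$$

For a commodity passing this stage, $\tau(\chi)-\bar\tau$ is at least $(3/2)^m/\Delta$ if $\chi_m=1$, and at most $-(3/2)^m/\Delta$ if $\chi_m=0$. In tree $i$, give the fast arc of the stage the price $\bar\tau(2/3)^m4^i$ and the slow arc the price 0. Give the $i$th arc into $o$ the price $4^i$. Give commodity $k=(i,\chi)$ the multiplier $t^{(k)}=16^i\tau(\chi)$.

Measure the paths of commodity $k$ by the arc values $d_k(p_e+t^{(k)}h_e)$, and write $\tau=\tau(\chi)$. Arc $i'$ into $o$ has value $4^{i'-i}+\tau4^{i-i'}$. This is at most 3 for $i'=i$ and at least 4 otherwise. At height $m$, the fast and slow arcs have values $\bar\tau(2/3)^m$ and $\tau(2/3)^m$. The designated path therefore has value at most 7, and every other path to the same sink has value greater by at least $1/\Delta$.

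Suppose that $x$ meets the capacities and budgets within a factor $1+\varepsilon$. Then

$$\sum_k(p+t^{(k)}h)^Tx^k\le(1+\varepsilon)\Big(p^Tu+\sum_kt^{(k)}b_k\Big)=(1+\varepsilon)\sum_k(p+t^{(k)}h)^Tx_*^k .$$

Let $x$ be carried by some set of tables, and let $\psi_k$ be the probability that commodity $k$ does not follow its designated path. The last inequality gives $\sum_k\psi_k\le7\Delta\varepsilon K\le K/4$. So at least $K/2$ commodities have $\psi_k<1/2$.

For each of these commodities, some table gives its designated path, and hence every arc of that path, a probability above $1/2$. Any two designated paths enter some common node by different arcs, so no table does this for two commodities. At least $K/2=\Omega(I/\varepsilon)$ tables are needed.

Finally, multiply the lengths by $3^H4^I$, the demands and capacities by $4^I$, and the budgets by both factors. The data become integers, $W\ge K$ grows with $I$, and $\log(W/\varepsilon)=O(I)$. This proves (b).
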